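# Cooperative Identification of Shared Latent Dynamics That No Agent Can Reconstruct

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ agents whose costs depend on latent parameters in $\mathbb R^p$. The parameters follow common unknown linear dynamics $A$, and each agent has its own unknown noise covariance. A gradient reveals only a fixed $n$-dimensional view of a parameter, so for $n<p$ no agent can reconstruct it. We ask when the network can still learn $A$. For observable agents, we give a necessary and sufficient test on the eigenspaces of $A$. Suitable views identify every $A$ with one-dimensional eigenspaces if and only if $m(n-1)\ge 2p-3$. Under the test, one pass of average consensus attains the optimal squared error $O(1/(mN))$ from $N\gtrsim\log m$ gradients per agent. Finally, we determine the price of private covariances in a network that observes every pair of coordinates. If the covariances may differ by $\eta$, then $\exp(\Theta(p\eta^2))$ gradients per agent are necessary and sufficient, for $\sqrt{\log p/p}\lesssim\eta\lesssim1/\sqrt{\log p}$.

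## 1. Introduction

When the costs of several agents drift according to the same law, the agents can pool their gradient measurements to learn that law. Tripathi and Raissi (2026) do this by having each agent first reconstruct its own latent parameter. This is impossible when the parameter enters the cost through a linear term and has more components than the decision, as happens when it contains both a position and a velocity. Pooling second moments does not resolve the difficulty, because different agents are driven by noises with different unknown covariances.

In this paper we determine what the network can learn in this situation. Each agent learns the eigenvalues of the dynamics and a projection of each eigenspace. We prove that, for observable agents, the dynamics are identifiable exactly when these projections determine the eigenspaces, whatever the Jordan structure (Theorem 1). We then find the least number of agents needed (Theorem 2), and give a consensus estimator with the optimal rate in $m$ and $N$ (Theorem 3). Our last result concerns high dimension (Theorem 4). A difference of order $p^{-1/2}$ between the covariances is harmless, while a difference of order $p^{-1/2+\varepsilon}$, with $0<\varepsilon<1/2$, raises the sample complexity from $O(p)$ to $\exp(\Theta(p^{2\varepsilon}))$.

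**Related work.** The bound of Tripathi and Raissi (2026), which builds on Tripathi et al. (2026), requires local reconstruction and has a bias term that does not vanish with $m$ or $N$. Federated identification (Wang et al., 2023) uses measured states.

The closest model is multi-setup modal analysis, where records with different excitations are merged through common reference sensors (Mevel et al., 2002; Döhler and Mevel, 2012) or overlapping sensors (Au, 2011). The idea of assembling modes from partial views comes from that literature. In neural stitching, Nonnenmacher et al. (2017) assume one covariance for all sessions. They give observability from the overlap as a sufficient condition, and note that eigenvalues can be used to align modes. Browning et al. (2025) show that two scalar views do not identify a planar system. Gong (2026) treats noiseless partial trajectories, with a local rank test and a global result when some trajectories are fully observed. Our test is global and exact, allows arbitrary linear views, and needs no shared sensor.

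Known exponential lower bounds come from poor controllability or observability of one system (Tsiamis and Pappas, 2021; Bakshi et al., 2023). In Theorem 4, the same dynamics and views are easy or hard according to what is known about the covariances.

Two of our tools are borrowed. The geometric count behind Theorem 2 is that of subspace designs, or lossless rank condensers (Guruswami and Kopparty, 2016; Forbes and Guruswami, 2015), whose optimal parameters are studied by Brakensiek et al. (2025). Our contribution there is the equivalence with identification of real systems. The determinant weights in our estimator remove a bias, much as in determinantal averaging (Dereziński and Mahoney, 2019).

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{col}$ for vertical stacking, and $e_a$ for the coordinate vectors. Kernels and eigenspaces are taken in $\mathbb C^p$. Two subspaces *meet* if they share a nonzero vector.

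## 2. Problem setup

Agent $i\in\mathcal V=\{1,\dots,m\}$ has the cost $f_i^0(x)+g_i(x)^{\mathsf T}\theta_i(t)$, where $x\in\mathbb R^n$, $\theta_i(t)\in\mathbb R^p$ and $p\ge2$. The function $f_i^0$ is known, and $g_i$ is known and affine. After subtracting $\nabla f_i^0$ from a noisy gradient, the agent obtains $y_i(t)$, where

$$
\theta_i(t+1)=A\theta_i(t)+w_i(t),\qquad y_i(t)=C_i\theta_i(t)+v_i(t). \tag{1}
$$

We call the known matrix $C_i\in\mathbb R^{n\times p}$ the *view* of agent $i$. The noises $w_i(t)\sim\mathcal N(0,Q_i)$ and $v_i(t)\sim\mathcal N(0,R_i)$ are mutually independent across agents and time. The matrices $A,Q_i,R_i$ are unknown.

Affine $g_i$ is the case covered by the tracking theorem of Tripathi and Raissi (2026). Their Assumption (A1) bounds the Hessian uniformly over a Gaussian parameter with full support, which forces $\nabla^2g_i=0$. Their excitation assumption then becomes $\operatorname{rank}C_i=p$, and this is the assumption we drop.

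**Data collection.** Agent $i$ records $y_i(0),\dots,y_i(N-1)$. Let $\Sigma_i=A\Sigma_iA^{\mathsf T}+Q_i$ be its stationary covariance, and define

$$
\mathcal O:=\operatorname{col}(I,A,\dots,A^{p-1}),\qquad \bar C_i:=I_p\otimes C_i,\qquad \mathcal O_i:=\bar C_i\mathcal O .
$$

The windows $Y_i^+(t):=\operatorname{col}(y_i(t),\dots,y_i(t+p-1))$ and $Y_i^-(t):=\operatorname{col}(y_i(t-1),\dots,y_i(t-p))$ have the stationary cross-covariance

$$
H_i:=\mathbb E\big[Y_i^+(t)Y_i^-(t)^{\mathsf T}\big]=\mathcal O_iL_i,\qquad L_i:=[\,A\Sigma_iC_i^{\mathsf T}\ \cdots\ A^p\Sigma_iC_i^{\mathsf T}\,]. \tag{2}
$$

We use the following assumptions.

- **(B1)** $A$ is Schur stable and invertible. For every $i$, the pair $(A,Q_i^{1/2})$ is controllable, $R_i\succ0$, and $\theta_i$ is stationary.
- **(B2)** $\operatorname{rank}H_i=\operatorname{rank}\mathcal O_i$ for every $i$.
- **(B3)** The agents communicate through a symmetric doubly stochastic matrix $W$ with $\sigma:=\|W-\mathbf 1\mathbf 1^{\mathsf T}/m\|<1$.

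Under (B1), $\|A^j\|\le C_\rho\rho_A^j$ for some $C_\rho\ge1$ and $\rho_A\in(0,1)$. Assumption (B2) says that each mode an agent can observe appears in its autocovariances. It holds for almost all $Q_i$ by Lemma 1 below.

We call $A$ *identifiable* if every model $(A',Q_i',R_i')$ that satisfies (B1), has the same views, and gives each process $y_i$ the same law has $A'=A$.

## 3. Cooperative identification

The estimator has three steps. Each agent estimates $H_i$, converts the estimates into linear constraints on the trajectories of $A$, and averages these constraints with its neighbors. The conversion is multilinear in nearly independent estimates. This keeps its bias exponentially small, which matters because averaging over agents does not remove a bias.

**Step 1** (Local moments). Let $N\ge12p^2$ and $\ell:=\lfloor N/(6p)\rfloor$. Agent $i$ computes

$$
\hat H_{i,b}:=\frac1\ell\sum_{t=3b\ell+p}^{3b\ell+p+\ell-1}Y_i^+(t)Y_i^-(t)^{\mathsf T},\qquad b=0,\dots,2p-1. \tag{3}
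$$

Since $\ell\ge2p$, the $b$-th estimate uses only the times in $[3b\ell,(3b+2)\ell)$.

**Step 2** (Local constraints). Starting from $\hat B_0=I_{np}$, agent $i$ runs the Faddeev–LeVerrier recursion with fresh estimates at each stage:

$$
\hat S_j:=\hat H_{i,2j-2}\hat H_{i,2j-1}^{\mathsf T},\qquad \hat B_j:=\tfrac1j\operatorname{tr}(\hat S_j\hat B_{j-1})I-\hat S_j\hat B_{j-1},\qquad j=1,\dots,p. \tag{4}
$$

Its message is $\hat M_i:=\bar C_i^{\mathsf T}\hat B_p\bar C_i\in\mathbb R^{p^2\times p^2}$.

**Step 3** (Consensus). After $\tau$ rounds, agent $i$ holds

$$
\hat M^{(i)}:=\sum_l(W^\tau)_{il}\hat M_l=\begin{bmatrix}\hat M_{00}&\hat M_{01}\\ \hat M_{10}&\hat M_{11}\end{bmatrix},\qquad \hat M_{00}\in\mathbb R^{p\times p}. \tag{5}
$$

The estimate $\hat A^{(i)}$ consists of the first $p$ rows of $-\hat M_{11}^{-1}\hat M_{10}$. We set $\hat A^{(i)}=0$ if $\hat M_{11}$ is singular.

Let $M_i$ be the message obtained when every $\hat H_{i,b}$ is replaced by $H_i$. We partition $\bar M:=\frac1m\sum_iM_i$ as in (5), and define the margin $\nu:=\lambda_{\min}(\bar M_{11})$.

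## 4. Main results

We treat identifiability first and finite samples afterwards. The proofs are in the supplementary material.

### 4.1 Identifiability and the number of agents

Let $K_i:=\ker C_i$. For an eigenvalue $\lambda$ of $A$, let $E_\lambda$ be its eigenspace and $F_\lambda$ its generalized eigenspace. The agents that observe this eigenvalue form the set

$$
\mathcal V_\lambda:=\{i:E_\lambda\cap K_i=\{0\}\}.
$$

**Lemma 1 (Excitation).** *Fix the views and a Schur stable invertible $A$. Then (B2) holds for Lebesgue-almost all $Q_i\succ0$. It also holds if $A$ is a multiple of an orthogonal matrix and each $Q_i$ is a positive multiple of $I$.*

The next lemma gives a condition under which a sequence that looks like a trajectory of $A$ in every view is a trajectory of $A$.

**Lemma 2 (Gluing).** *Let $F$ be a nonzero sum of generalized eigenspaces of $A$, and let $\emptyset\ne\mathcal I\subseteq\mathcal V$. Suppose that every eigenvalue $\lambda$ of $A|_F$ satisfies $\mathcal I\subseteq\mathcal V_\lambda$ and $\bigcap_{i\in\mathcal I}(E_\lambda+K_i)=E_\lambda$. If $\vartheta_h\in\mathbb C^p$ and $z_i\in F$ satisfy*

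$$
C_i\vartheta_h=C_iA^hz_i\qquad(i\in\mathcal I,\ 0\le h<p),
$$

*then $\vartheta_h=A^h\vartheta_0$ for $0\le h<p$.*

**Theorem 1 (Identifiability).** *Let (B1)–(B2) hold.*

1. *If $\bigcap_{i\in\mathcal V}(E_\lambda+K_i)\ne E_\lambda$ for some eigenvalue $\lambda$, then $A$ is not identifiable, even among models arbitrarily close to the true one.*
2. *If $\mathcal V_\lambda\neq\emptyset$ and $\bigcap_{i\in\mathcal V_\lambda}(E_\lambda+K_i)=E_\lambda$ for every eigenvalue $\lambda$, then $A$ is identifiable.*

*In particular, if every pair $(C_i,A)$ is observable, then $A$ is identifiable if and only if*

$$
\bigcap_{i=1}^m(E_\lambda+\ker C_i)=E_\lambda\qquad\text{for every eigenvalue }\lambda\text{ of }A. \tag{6}
$$

Like the Hautus test, (6) involves no generalized eigenvectors. For a simple eigenvalue, it says that the eigenvector can be triangulated from cameras with centers $K_1,\dots,K_m$.

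The views are fixed before $A$ is known, so one wants them to work for a whole class of matrices. We say that the views *identify* $A$ if $A$ is identifiable whenever (B1)–(B2) hold. In the next theorem, $A$ ranges over Schur stable invertible matrices.

**Theorem 2 (Number of agents).** *Let $n<p$.*

1. *Views that identify almost every $A$ exist if and only if $m(n-1)\ge p-1$. In that case almost all views do.*
2. *Let $1\le r<n$. If*
$$
m(n-r)>(r+1)(p-r-1), \tag{7}
$$
*then almost all views identify every $A$ whose eigenspaces have dimension at most $r$. For $r\in\{1,2\}$, no views do so when (7) fails.*
3. *For $r\ge n$, no views identify every such $A$, whatever the value of $m$.*

For $r=1$, condition (7) reads $m(n-1)\ge2p-3$. A guarantee for all such matrices therefore costs about twice as many agents as a generic guarantee. When decisions are scalar, no number of agents suffices even generically.

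### 4.2 Finite samples and the price of private covariances

Let $\Gamma$ bound $\|C_i\|$, $\|Q_i\|$, $\|R_i\|$ and $\|R_i^{-1}\|$ for all $i$.

**Theorem 3 (Identification error).** *Let (B1)–(B3) hold and $N\ge12p^2$. There are $\kappa_1,\kappa_2>0$, depending only on $n,p,C_\rho,\rho_A,\Gamma$, such that the following hold.*

1. *If every $(C_i,A)$ is observable, then $\nu>0$ if and only if $A$ is identifiable.*
2. *If $\nu>0$, then every agent satisfies*
$$
\mathbb E\min\{1,\|\hat A^{(i)}-A\|^2\}\le\frac{\kappa_1}{\nu^2}\Big(\underbrace{\frac1{mN}}_{\text{variance}}+\underbrace{\rho_A^{N/(3p)}}_{\text{dependence between blocks}}+\underbrace{m\sigma^{2\tau}}_{\text{consensus}}\Big). \tag{8}
$$
3. *There is a second model, with the same $\Sigma_i,R_i$ and with dynamics $(1-\epsilon)A$ for some $\epsilon=O((mN)^{-1/2})$, such that every estimator has risk at least $\kappa_2\|A\|^2/(mN)$ in one of the two models. Here risk is measured as in (8).*

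The variance dominates once $N\gtrsim\log m$ and $\tau\gtrsim\log(mN)/(1-\sigma)$. If every $C_i$ has rank $p$, then (B2) and (6) are automatic, so (8) also removes the bias floor in the setting of Tripathi and Raissi (2026).

The factor $\kappa_1/\nu^2$ may grow quickly with $p$. We now show that private covariances force such growth on every estimator.

Take $n=2$ and $R_i=I_2$. In the *pair network* there are $m=\binom p2$ agents, one observing each pair of coordinates. Let $k_*:=\lfloor c_*p/\log p\rfloor$, where $c_*>0$ is an absolute constant fixed in the proof, and define

$$
\begin{aligned}
\mathcal A&:=\big\{\tfrac12U:\ U^{\mathsf T}U=I,\ \ \|\operatorname{col}(e_a^{\mathsf T}U^h)_{h=0}^{k_*}\|\le2\text{ for all }a\big\},\\
\mathcal Q_\eta&:=\big\{(Q_i)_i:\ \|Q_i-\tfrac34I\|\le\eta\text{ for all }i\big\}.
\end{aligned}
$$

The norm condition in $\mathcal A$ prevents a coordinate from concentrating on a narrow band of frequencies. At $\eta=0$ we have $\Sigma_i=I$. Let $N^*(p,\eta)$ be the least $N$ for which some estimator, given all the data of the pair network, satisfies

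$$
\mathbb E\|\hat A-A\|_F^2\le\tfrac18\|A\|_F^2\qquad\text{on }\mathcal A\times\mathcal Q_\eta .
$$

**Theorem 4 (Price of private covariances).** *There are absolute constants $c_1,c_2,p_0>0$ such that the following hold for $p\ge p_0$ and $0\le\eta\le c_1/\sqrt{\log p}$.*

1. *$N^*(p,\eta)\le c_2\,p\,e^{c_2p\eta^2}$.*
2. *If $p\eta^2\ge c_2\log p$, then $N^*(p,\eta)\ge e^{c_1p\eta^2}$.*

*The lower bound extends to arbitrary views. Let $p\eta^2\ge c_2\log p$, and fix any $m\le p^2$ views with $C_iC_i^{\mathsf T}=I_2$. Let $A=\frac12\Omega Z\Omega^{\mathsf T}$, where $Z$ is the cyclic shift and $\Omega$ is a Haar orthogonal matrix. With probability at least $1-1/p$, we have $\pm A\in\mathcal A$, and there is $(Q_i')\in\mathcal Q_\eta$ with the following property. For all $N\le e^{c_1p\eta^2}$, the laws of the data under $(A,\frac34I)$ and $(-A,(Q_i'))$ are within $1/2$ in total variation.*

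In this hard instance, all agents have the same isotropic covariance, and $A$ has simple eigenvalues and is identifiable in the pair network (see Section 5.1). The difficulty is only that the agents do not know their covariances to be equal. Without that knowledge, they need $\exp(\Omega(p\eta^2))$ gradients even to find the sign of $A$.

## 5. Examples

Both examples are exact consequences of the results above.

### 5.1 Coordinate views

Let $p=3$, and let two agents see the coordinates $\{1,2\}$ and $\{1,3\}$. Consider

$$
A_s=\begin{bmatrix}0.9&0&0\\0&0.5&0.2s\\0&0.2/s&0.5\end{bmatrix},\qquad s>0.
$$

Both agents are observable, their views overlap, and together they see every coordinate. Yet $s$ is not identifiable. The changes of state $\operatorname{diag}(1,1,1/s)$ for agent 1 and $\operatorname{diag}(1,s,1)$ for agent 2 preserve the measurements, and both turn $A_1$ into $A_s$. A third agent seeing $\{2,3\}$ removes the ambiguity.

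In general, coordinate views identify every $A$ with one-dimensional eigenspaces if and only if each pair of coordinates is seen by a single agent. Indeed, an unseen pair spans a plane that meets every $K_i$, while every plane projects injectively onto some pair of coordinates. Steps (ii) and (iii) in the proof of Theorem 2 then apply. Coordinate views thus need at least $\binom p2/\binom n2$ agents, whereas general views need only $\lceil(2p-3)/(n-1)\rceil$.

### 5.2 Vehicles with latent velocities

Add a latent velocity to the planar deviation in the charging-cart example of Tripathi and Raissi (2026), so that $p=4$ and $n=2$. If every cost depends on position alone, then all the $K_i$ coincide and no observable $A$ is identifiable.

If instead the costs use generic mixtures of position and velocity, then three agents identify almost every $A$, and five identify every $A$ with one-dimensional eigenspaces. Four agents never achieve the latter, because any four lines in complex projective three-space have a common transversal.

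## 6. Conclusion

A network can learn shared dynamics even when no agent can reconstruct its parameter. For observable agents, this is possible exactly when the views triangulate the eigenspaces, and one consensus pass then gives the rate $1/(mN)$. In high dimension, uncertainty of size $\eta$ about the private covariances has the sharp cost $\exp(\Theta(p\eta^2))$ in the setting of Theorem 4.

These results concern identification. An agent's best forecast of its own gradient depends only on the law of its own data, so our lower bounds are not lower bounds on tracking error. We leave open whether (7) is necessary for $r\ge3$, and the exact criterion when some agents are unobservable.

## Appendix A. Supplementary material

Both lower bounds use the following facts. For centered Gaussian laws with covariances $\Lambda,\Lambda'\succeq\gamma I$, adding the Kullback–Leibler divergences in the two directions gives

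$$
\mathrm{KL}\le\tfrac12\operatorname{tr}\big[\Lambda'^{-1}(\Lambda-\Lambda')\Lambda^{-1}(\Lambda-\Lambda')\big]\le\frac{\|\Lambda-\Lambda'\|_F^2}{2\gamma^2}. \tag{S1}
$$

If $\mathrm{KL}\le1/2$, Pinsker's inequality bounds the total variation by $1/2$. Any estimator then errs by at least half the distance between the two parameters, with probability at least $1/4$, under one of the two laws. We call this the *two-point bound*.

### Proof of Lemma 1

Drop the index $i$. Let $d:=\operatorname{rank}\mathcal O_i$, and let $\pi:\mathbb R^p\to\mathbb R^d$ be the quotient map by the unobservable subspace. Write $\pi A=\tilde A\pi$ and $C=\tilde C\pi$. Then $\tilde A$ is invertible, and $\tilde{\mathcal O}:=\operatorname{col}(\tilde C\tilde A^h)_{h<p}$ has rank $d$. The blocks of $H$ are

$$
\tilde C\tilde A^{a+b+1}\pi\Sigma\pi^{\mathsf T}\tilde C^{\mathsf T},\qquad 0\le a,b<p.
$$

Thus $H$ is linear in $\Sigma$ and has rank at most $d$.

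Every real square matrix $\tilde A$ admits an invertible real symmetric $X$ with $\tilde AX=X\tilde A^{\mathsf T}$ (Taussky and Zassenhaus, 1959). A symmetric $\Sigma$ with $\pi\Sigma\pi^{\mathsf T}=X$ gives $H=\tilde{\mathcal O}\tilde AX\tilde{\mathcal O}^{\mathsf T}$, which has rank $d$. So some $d\times d$ minor of $H$ is a nonzero polynomial in $\Sigma$. Since $Q\mapsto\Sigma$ is a linear bijection of symmetric matrices, the first claim follows.

In the second case, $\Sigma$ is a multiple of $I$ and $A^{\mathsf T}$ is a multiple of $A^{-1}$. Hence $A$ and $A^{\mathsf T}$ have the same invariant subspaces, and $\operatorname{range}L_i=\operatorname{range}\mathcal O_i^{\mathsf T}$. This gives (B2). ∎

### Proof of Lemma 2

Let $\mathcal L:=\{\operatorname{col}(C_iu)_{i\in\mathcal I}:u\in\mathbb C^p\}$ and

$$
\mathcal U:=\big\{(\zeta_i)\in F^{\mathcal I}:\ \operatorname{col}(C_iA^h\zeta_i)_{i\in\mathcal I}\in\mathcal L\ \text{ for }0\le h<p\big\}.
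$$

This subspace contains the constant tuples and the given tuple $(z_i)$. By the Cayley–Hamilton theorem, it is invariant under $(\zeta_i)\mapsto(A\zeta_i)$. Fix $i_0\in\mathcal I$. The subspace $\mathcal U_0\subseteq\mathcal U$ defined by $\zeta_{i_0}=0$ is also invariant.

Suppose $\mathcal U_0\ne\{0\}$. Then it contains an eigenvector, which is a nonzero tuple with all $\zeta_i$ in one $E_\lambda\subseteq F$. The condition for $h=0$ gives a vector $u$ with $u-\zeta_i\in K_i$ for all $i\in\mathcal I$. Hence

$$
u\in\bigcap_{i\in\mathcal I}(E_\lambda+K_i)=E_\lambda,\qquad\text{and so}\qquad u-\zeta_i\in E_\lambda\cap K_i=\{0\}.
$$

All the $\zeta_i$ therefore equal $\zeta_{i_0}=0$, a contradiction.

So $\mathcal U$ consists of the constant tuples, and all the $z_i$ equal one vector $z$. Finally,

$$
\vartheta_h-A^hz\in\bigcap_{i\in\mathcal I}K_i\subseteq E_\lambda\cap K_{i_0}=\{0\}.\qquad∎
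$$

### Proof of Theorem 1

*(i) Indistinguishable models.* Take $u\in\bigcap_i(E_\lambda+K_i)$ outside $E_\lambda$, and $z_i\in E_\lambda$ with $C_iz_i=C_iu$. Let $\psi\ne0$ satisfy $\psi^{\mathsf T}A=\lambda\psi^{\mathsf T}$, and set

$$
D:=\operatorname{Re}(u\psi^{\mathsf T}),\qquad D_i:=\operatorname{Re}(z_i\psi^{\mathsf T}).
$$

Then $D_i$ commutes with $A$, and $C_iD_i=C_iD$. Also $AD-DA=\operatorname{Re}((A-\lambda I)u\psi^{\mathsf T})$. This is nonzero after multiplying $\psi$ by $\sqrt{-1}$ if necessary.

For small $\epsilon\ne0$, let

$$
T:=I+\epsilon D,\qquad T_i:=T(I+\epsilon D_i)^{-1},\qquad A':=TAT^{-1}\ne A.
$$

We have $C_iT_i=C_i$ and $T_iAT_i^{-1}=A'$ for every $i$. So the states $T_i\theta_i$ follow the common dynamics $A'$, with noise covariances $T_iQ_iT_i^{\mathsf T}$, and produce the same measurements. This model satisfies (B1) and tends to the true one as $\epsilon\to0$, which proves part 1.

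*(ii) What one agent learns.* Define the space of sequences

$$
\mathcal Y_i(A):=\{(C_iA^hz)_{h\ge0}:z\in\mathbb C^p\}.
$$

Suppose a primed model gives the same laws. Comparing autocovariances at positive lags gives $C_iA^hL_i=C_iA'^hL_i'$ for all $h\ge0$. By (B2), every $z$ is the sum of a vector in $\operatorname{range}L_i$ and a vector that is unobservable for $(C_i,A)$. Hence $\mathcal Y_i(A)\subseteq\mathcal Y_i(A')$.

*(iii) Matching the modes.* The map $z\mapsto(C_iA^hz)_h$ intertwines $A$ with the shift of sequences. It therefore maps $F_\lambda$ onto the generalized $\lambda$-eigenspace $\mathcal Y_{i,\lambda}(A)$ of the shift on $\mathcal Y_i(A)$. The same holds for $A'$ and its generalized eigenspaces $F'_\lambda$.

For $i\in\mathcal V_\lambda$, the map is injective on $F_\lambda$, since a nonzero kernel would contain an eigenvector lying in $K_i$. Thus

$$
\dim F_\lambda=\dim\mathcal Y_{i,\lambda}(A)\le\dim\mathcal Y_{i,\lambda}(A')\le\dim F_\lambda'.
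$$

The left sides sum to $p$ over the eigenvalues of $A$, so equality holds throughout. Consequently, the spaces $F'_\lambda$ span $\mathbb C^p$, and $\mathcal Y_{i,\lambda}(A')=\mathcal Y_{i,\lambda}(A)$ for all $i\in\mathcal V_\lambda$.

*(iv) Conclusion.* Let $z'\in F'_\lambda$ and $\vartheta_h:=A'^hz'$. By (iii), for each $i\in\mathcal V_\lambda$ there is $z_i\in F_\lambda$ with $C_i\vartheta_h=C_iA^hz_i$ for all $h$. Lemma 2, with $F=F_\lambda$ and $\mathcal I=\mathcal V_\lambda$, gives $A'z'=Az'$. Hence $A'=A$, which proves part 2.

If all the pairs are observable, then $\mathcal V_\lambda=\mathcal V$ for every $\lambda$, and the two parts give (6). ∎

### Proof of Theorem 2

We use two standard facts. Projection along a projective variety preserves Zariski closed sets. The real points of a proper algebraic subset of $\mathbb C^d$ have Lebesgue measure zero.

*(i) Generic dynamics.* If $\mathcal Z\subsetneq\mathbb C^p$ is an algebraic cone, then almost every $A$ has no eigenvector in $\mathcal Z$. Indeed, having one is a Zariski closed condition, and it fails for a matrix with simple eigenvalues and an eigenbasis outside $\mathcal Z$.

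Fix the views. For almost every $A$, the eigenvalues are simple and no eigenvector lies in any $K_i\ne\mathbb C^p$. Each $E_\lambda+K_i$ then has codimension at most $n-1$. If $m(n-1)<p-1$, their intersection has dimension at least two, and Theorem 1(1) applies.

Conversely, let $m(n-1)\ge p-1$. Let $\mathcal Z$ be the cone of vectors $v$ for which the map $u\mapsto(C_iu\wedge C_iv)_i$ has rank below $p-1$. If $E_\lambda=\mathbb Cv$, the kernel of this map is $\bigcap_{i\in\mathcal V_\lambda}(E_\lambda+K_i)$. So Theorem 1(2) applies to almost every $A$, provided $e_1\notin\mathcal Z$.

This proviso holds when every agent sees coordinate 1 and the remaining rows cover all other coordinates. It is the nonvanishing of a minor, so it holds for almost all views. This proves part 1.

*(ii) Views without a transversal.* Let $r<n$. Call an $(r+1)$-dimensional subspace of $\mathbb C^p$ a *transversal* if it meets every $K_i$. Suppose there is none. Then no smaller subspace meets every $K_i$ either.

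Let $\dim E_\lambda\le r$ and $u\notin E_\lambda$. Some $K_i$ does not meet $E_\lambda+\mathbb Cu$. This $i$ lies in $\mathcal V_\lambda$, and $u\notin E_\lambda+K_i$. By Theorem 1(2), the views identify every $A$ whose eigenspaces have dimension at most $r$.

*(iii) A transversal gives a real counterexample when $r\le2$.* Let $P$ be a transversal, and pick nonzero $u_i\in P\cap K_i$. If a linear functional $\phi$ on $P$ vanishes at no $u_i$, then $E:=\ker\phi$ has dimension $r$ and satisfies $P\subseteq E+K_i$ for all $i$.

If $P=\bar P$, choose $\phi$ real, so that $E=\bar E$. Otherwise, $P\cap\mathbb R^p$ has real dimension at most $r\le2$, and a generic complex $\phi$ is injective on it. Then $E$ contains no nonzero real vector, so $E\cap\bar E=\{0\}$.

In the first case, let $A$ act on $E$ as a real scalar. In the second, let it act on $E$ and $\bar E$ as conjugate nonreal scalars. Complete $A$ on a real complement with further distinct real eigenvalues, taking all eigenvalues nonzero and inside the unit disk. The result is a real matrix whose eigenspaces have dimension at most $r$. By Theorem 1(1), it is not identifiable.

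*(iv) A transversal exists when (7) fails.* Each $K_i$ contains a subspace of dimension $p-n$. The $(r+1)$-planes meeting that subspace form a Schubert variety, whose class is the special Schubert class of codimension $n-r$.

Schubert classes are indexed by Young diagrams inside an $(r+1)\times(p-r-1)$ rectangle. Pieri's rule (Eisenbud and Harris, 2016, Chapter 4) says that multiplication by this special class adds $n-r$ boxes, no two in one column, in all possible ways.

Fill the rectangle row by row, $n-r$ boxes at a time. Each addition is allowed because $n-r\le p-r-1$. When (7) fails, there is room for $m$ additions. The product of the $m$ classes is then nonzero, so the $m$ varieties have a common point.

*(v) Almost no views have a transversal when (7) holds.* We use the Wronskian construction of subspace designs. Identify $\mathbb C^p$ with the polynomials of degree below $p$, and set

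$$
C_iq:=\big(q(i),q'(i),\dots,q^{(n-1)}(i)\big).
$$

The Wronskian of an $(r+1)$-dimensional subspace $P$ is a nonzero polynomial, defined up to scale. Choosing a basis with distinct degrees shows that its degree is at most $(r+1)(p-r-1)$.

If $P$ meets $K_i$, then some element of $P$ vanishes to order at least $n$ at $i$. The Wronskian then vanishes there to order at least $n-r$. Under (7), this cannot happen for all $i$. Having a transversal is a Zariski closed condition on the views, so almost all views have none. Steps (ii)–(v) prove part 2.

*(vi) Large eigenspaces.* A generic real subspace $E$ of dimension $n$ satisfies $C_iE=\operatorname{range}C_i$ for all $i$, so that $E+K_i=\mathbb C^p$. Take $A$ with eigenspace $E$ and all other eigenvalues simple. Theorem 1(1) gives part 3. ∎

### Proof of Theorem 3

Here $\kappa$ denotes constants that depend only on $n,p,C_\rho,\rho_A,\Gamma$.

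*(i) The exact messages.* Let $d_1,\dots,d_{np}$ be the eigenvalues of $S:=H_iH_i^{\mathsf T}$, and let $\mathsf s_j$ be the $j$-th elementary symmetric polynomial. Write $d_{-a}$ for the list with $d_a$ removed. We have

$$
\sum_ad_a\mathsf s_{j-1}(d_{-a})=j\,\mathsf s_j(d),\qquad \mathsf s_j(d)-d_a\mathsf s_{j-1}(d_{-a})=\mathsf s_j(d_{-a}).
$$

By induction, when (4) is run with $\hat S_j=S$, its $j$-th iterate acts on the $a$-th eigenvector of $S$ as multiplication by $\mathsf s_j(d_{-a})$. At most $p$ of the $d_a$ are nonzero. Hence

$$
M_i=\mathsf s_p(d)\,\bar C_i^{\mathsf T}\Pi_i\bar C_i\succeq0, \tag{S2}
$$

where $\Pi_i$ is the orthogonal projector onto $\ker H_i^{\mathsf T}$.

If $\operatorname{rank}H_i<p$, then $M_i=0$. Otherwise, $\mathsf s_p(d)>0$ and $\operatorname{range}H_i=\operatorname{range}\mathcal O_i$. In both cases $M_i\mathcal O=0$. With $X:=\operatorname{col}(A,\dots,A^{p-1})$, this gives

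$$
\bar M_{10}+\bar M_{11}X=0. \tag{S3}
$$

*(ii) The margin.* The matrix $\bar M$ depends only on the views and the laws of the $y_i$. Moreover, (S3) was derived without (B2), so it holds in every model satisfying (B1). Thus $\nu>0$ implies that $A$ is identifiable.

Conversely, let all the pairs be observable and let $A$ be identifiable, so that (6) holds. By (B2) and (S2), $\bar M\vartheta=0$ means that $\bar C_i\vartheta\in\operatorname{range}\mathcal O_i$ for all $i$. Lemma 2 with $F=\mathbb C^p$ and $\mathcal I=\mathcal V$ gives $\ker\bar M=\operatorname{range}\mathcal O$. No nonzero vector in this kernel has first block zero, so $\bar M_{11}\succ0$. This proves part 1.

*(iii) Variance.* The estimates $\hat H_{i,b}$ are unbiased. The autocovariances of $y_i$ are bounded by $\kappa\rho_A^{|h|}$, so Isserlis' formula gives $\mathbb E\|\hat H_{i,b}-H_i\|_F^2\le\kappa/\ell$. The entries are quadratic polynomials in Gaussian variables. By Gaussian hypercontractivity, the $L^{4p}$ norm of the error is therefore at most $\kappa\ell^{-1/2}$.

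The message has the form $\hat M_i=\Phi_i(\hat H_{i,0},\dots,\hat H_{i,2p-1})$, where $\Phi_i$ is linear in each argument and has norm at most $\kappa$. Replacing the arguments by $H_i$ one at a time and using Hölder's inequality gives

$$
\mathbb E\|\hat M_i-M_i\|_F^2\le\kappa/N. \tag{S4}
$$

*(iv) Bias.* Extend the stationary process to negative times. For each $b$, restart (1) at time $(3b-1)\ell$ from a fresh $\mathcal N(0,\Sigma_i)$ vector, and drive it with the original noises on $[(3b-1)\ell,(3b+2)\ell)$. Let $\check H_{i,b}$ be (3) computed from this copy.

These intervals are disjoint, so the $\check H_{i,b}$ are independent, and each has mean $H_i$. By multilinearity,

$$
\mathbb E\,\Phi_i(\check H_{i,0},\dots,\check H_{i,2p-1})=M_i.
$$

At the times used by block $b$, the two states differ by $A^j$ applied to their initial difference, with $j\ge\ell$. Hence $\hat H_{i,b}-\check H_{i,b}$ has $L^{4p}$ norm at most $\kappa\rho_A^\ell$. Replacing one argument at a time again gives

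$$
\|\mathbb E\hat M_i-M_i\|_F\le\kappa\rho_A^\ell. \tag{S5}
$$

*(v) Consensus.* The weights $\omega_l:=(W^\tau)_{il}$ are nonnegative and sum to one. They satisfy $\sum_l(\omega_l-1/m)^2\le\sigma^{2\tau}$, and therefore $\sum_l\omega_l^2\le1/m+\sigma^{2\tau}$. Write

$$
\Delta:=\hat M^{(i)}-\bar M=\sum_l\omega_l(\hat M_l-\mathbb E\hat M_l)+\sum_l\omega_l(\mathbb E\hat M_l-M_l)+\sum_l(\omega_l-\tfrac1m)M_l.
$$

Independence of the agents, together with (S4) and (S5), gives

$$
\mathbb E\|\Delta\|_F^2\le\kappa\Big(\frac1{mN}+\rho_A^{2\ell}+m\sigma^{2\tau}\Big).
$$

If $\|\Delta\|\le\nu/2$, then (S3) yields

$$
-\hat M_{11}^{-1}\hat M_{10}-X=-\hat M_{11}^{-1}(\Delta_{10}+\Delta_{11}X),
$$

whose norm is at most $2\|\mathcal O\|\|\Delta\|/\nu$. If $\|\Delta\|>\nu/2$, this last quantity exceeds one. So it bounds $\min\{1,\|\hat A^{(i)}-A\|\}$ in both cases. Since $2\ell\ge N/(3p)-2$, (8) follows.

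*(vi) Lower bound.* Let $A':=(1-\epsilon)A$ with $0<\epsilon\le1/(2C_\rho)$, and let $Q_i':=\Sigma_i-A'\Sigma_iA'^{\mathsf T}\succeq Q_i$. This model satisfies (B1). Its lag-$h$ autocovariances differ from the true ones by at most $\kappa\epsilon h\rho_A^h$.

By (S1), the divergence between the laws of all the data is at most $\kappa mN\epsilon^2$. Take $\epsilon$ to be a small multiple of $(mN)^{-1/2}$. The two-point bound gives a risk of at least $\epsilon^2\|A\|^2/16$ in one of the models. ∎

### Proof of Theorem 4

We take $c_1$ small and $c_2,p_0$ large. In particular, $\eta\le1/2$, and the integers $k$ chosen below satisfy $1\le k\le k_*<p/2$. Write $U=2A$.

*(i) Upper bound.* Let $k:=\lfloor512p\eta^2\rfloor+1$ and $N\ge2k$. For each ordered pair $(a,b)$, including $a=b$, choose one agent $i$ that sees both coordinates. For $1\le h\le k$, let $(\hat\Lambda_h)_{ab}$ be $2^h$ times that agent's empirical mean of the product of coordinate $a$ at time $t+h$ and coordinate $b$ at time $t$. Then

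$$
\mathbb E(\hat\Lambda_h)_{ab}=(U^h)_{ab}+e_a^{\mathsf T}U^hx_{ab},\qquad x_{ab}:=(\Sigma_i-I)e_b.
$$

Since $\Sigma_i-I=\sum_{j\ge0}A^j(Q_i-\frac34I)(A^j)^{\mathsf T}$, we have $\|x_{ab}\|\le\frac43\eta$.

The same vector $x_{ab}$ produces the bias at every lag. The definition of $\mathcal A$ therefore bounds the total squared bias:

$$
\sum_{h=1}^k(e_a^{\mathsf T}U^hx_{ab})^2\le4\|x_{ab}\|^2\le8\eta^2.
$$

The lag-$h$ covariances are at most $3\cdot2^{-|h|}$ in norm. So Isserlis' formula bounds the variance of $(\hat\Lambda_h)_{ab}$ by an absolute constant times $4^h/N$. Hence, for an absolute constant $c_3$,

$$
\sum_{h=1}^k\mathbb E\|\hat\Lambda_h-U^h\|_F^2\le p^2\big(8\eta^2+c_34^k/N\big). \tag{S6}
$$

Let $\hat U_h$ be the Frobenius projection of $\hat\Lambda_h$ onto the unit ball of the spectral norm. This does not increase its distance from $U^h$. Set $\hat U_0:=I$ and

$$
\hat A:=\frac1{2k}\sum_{h=1}^k\hat U_h\hat U_{h-1}^{\mathsf T}.
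$$

With $\delta_h:=\|\hat U_h-U^h\|_F$, we have $\|\hat U_h\hat U_{h-1}^{\mathsf T}-U\|_F\le\delta_h+\delta_{h-1}$. It follows that $\|\hat A-A\|_F^2\le\frac1k\sum_{h=1}^k\delta_h^2$. Since $\|A\|_F^2=p/4$, (S6) gives

$$
\frac{\mathbb E\|\hat A-A\|_F^2}{\|A\|_F^2}\le\frac{32p\eta^2}k+\frac{4c_3p\,4^k}{kN}\le\frac18
$$

as soon as $N\ge64c_3p\,4^k$. This proves part 1.

*(ii) Conditioning of a random view.* Let $G\in\mathbb R^{2\times p}$ have independent $\mathcal N(0,1/p)$ entries, and let $\mathcal K_j(G):=\operatorname{col}(GZ^h)_{h=0}^j$. We claim that the set

$$
\mathcal G:=\{G:\|\mathcal K_{k_*}(G)\mathcal K_{k_*}(G)^{\mathsf T}-I\|\le1/4\}
$$

has probability at least $1-p^{-4}$.

The matrix inside the norm is block Toeplitz. Its norm is at most the supremum of the norm of its symbol, namely

$$
\sup_\omega\|GD_\omega G^{\mathsf T}-I_2\|,\qquad D_\omega:=\sum_{|h|\le k_*}e^{\sqrt{-1}\,h\omega}Z^h.
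$$

The matrix $D_\omega$ is Hermitian, with trace $p$, norm at most $3k_*$, and squared Frobenius norm at most $3k_*p$. For a unit vector $\xi\in\mathbb C^2$, the variable $\xi^*GD_\omega G^{\mathsf T}\xi$ is thus a real quadratic form $g^{\mathsf T}Bg$ in a standard Gaussian vector. It has mean one, and both $\|B\|$ and $\|B\|_F^2$ are at most $3k_*/p$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for an absolute constant $c_0>0$,

$$
\mathbb P\big(|g^{\mathsf T}Bg-\operatorname{tr}B|>s\big)\le2\exp\big(-c_0\min\{s^2/\|B\|_F^2,\ s/\|B\|\}\big).
$$

Apply it with $s=1/16$, on a $1/4$-net of at most $9^4$ vectors $\xi$ and on $7k_*$ equally spaced values of $\omega$. The net loses a factor of two in the norm. By Bernstein's inequality for trigonometric polynomials of degree $k_*$, the grid loses at most another factor of two. Hence

$$
\mathbb P(G\notin\mathcal G)\le14\cdot9^4k_*\exp\big(-c_0p/(768k_*)\big)\le p^{-4},
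$$

once $c_*$ is a small enough absolute constant. This fixes $c_*$.

*(iii) Size of the autocovariances.* From now on, let $k:=\lfloor p\eta^2/500\rfloor$. For $c_2$ large, $k\ge128\log p$. Define

$$
\beta(G):=\|\operatorname{col}(GZ^hG^{\mathsf T})_{h=1}^k\|_F.
$$

For $0<2h<p$, each entry of $GZ^hG^{\mathsf T}$ has second moment $1/p$. So $\mathbb E\beta^2=4k/p$.

For $G,G'\in\mathcal G$, write

$$
GZ^hG^{\mathsf T}-G'Z^hG'^{\mathsf T}=GZ^h(G-G')^{\mathsf T}+\big(G'Z^{-h}(G-G')^{\mathsf T}\big)^{\mathsf T}.
$$

The blocks $GZ^h$ are block rows of $\mathcal K_k(G)$, and the blocks $G'Z^{-h}$ are block rows of $\mathcal K_k(G')Z^{-k}$. Both matrices have norm at most two. Thus $\beta$ is $4$-Lipschitz on $\mathcal G$ in the Frobenius norm.

Extend $\beta|_{\mathcal G}$ to a $4$-Lipschitz function $\tilde\beta$ on all of $\mathbb R^{2\times p}$. By Markov's inequality and (ii), its median is at most $4\sqrt{k/p}$. Gaussian concentration bounds the probability that $\tilde\beta$ exceeds its median by more than $t$ by $e^{-pt^2/32}$. Taking $t=\sqrt{k/p}$ gives

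$$
\mathbb P\big(G\in\mathcal G\text{ and }\beta(G)\le5\sqrt{k/p}\big)\ge1-2p^{-4}.
$$

*(iv) Transfer to the given views.* The matrix $C_i\Omega$ has the same law as $(GG^{\mathsf T})^{-1/2}G$, and $\frac34I\preceq GG^{\mathsf T}\preceq\frac54I$ on $\mathcal G$. Let $J_i:=\operatorname{col}(C_iU^h)_{h=0}^k$. With probability at least $1-2mp^{-4}$, every agent therefore satisfies

$$
\tfrac35I\preceq J_iJ_i^{\mathsf T}\preceq\tfrac53I,\qquad \|\operatorname{col}(C_iU^hC_i^{\mathsf T})_{h=1}^k\|\le\tfrac{20}3\sqrt{k/p}. \tag{S7}
$$

Apply (ii) in the same way to at most $p$ coordinate pairs that cover all coordinates. This gives $\pm A\in\mathcal A$ with probability at least $1-p^{-3}$. The total failure probability is below $1/p$. We work on the remaining event.

*(v) Covariances that hide the sign.* Define

$$
b_i:=\operatorname{col}\big(((-1)^h-1)C_iU^hC_i^{\mathsf T}\big)_{h=0}^k,\qquad X_i:=J_i^{\mathsf T}(J_iJ_i^{\mathsf T})^{-1}b_i.
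$$

Then $J_iX_i=b_i$, and the block $h=0$ of this identity reads $C_iX_i=0$. By (S7),

$$
\|X_i\|\le\sqrt{5/3}\cdot\tfrac{40}3\sqrt{k/p}.
$$

Set

$$
\Sigma_i':=I+X_iC_i+C_i^{\mathsf T}X_i^{\mathsf T},\qquad Q_i':=\Sigma_i'-\tfrac14U\Sigma_i'U^{\mathsf T}.
$$

Because $C_iX_i=0$, the matrix $\Sigma_i'-I$ is block off-diagonal with respect to $\operatorname{range}C_i^{\mathsf T}\oplus\ker C_i$, and its norm is $\|X_i\|$. Therefore

$$
\|Q_i'-\tfrac34I\|\le\tfrac54\|X_i\|\le22\sqrt{k/p}\le\eta.
$$

So $Q_i'\succ0$, $(Q_i')\in\mathcal Q_\eta$, and $\Sigma_i'$ is the stationary covariance for $(-A,Q_i')$.

Since $\Sigma_i'C_i^{\mathsf T}=C_i^{\mathsf T}+X_i$, we obtain for $0\le h\le k$

$$
C_i(-A)^h\Sigma_i'C_i^{\mathsf T}=(-\tfrac12)^h\big(C_iU^hC_i^{\mathsf T}+C_iU^hX_i\big)=C_iA^hC_i^{\mathsf T}.
$$

Thus, for every agent, the two models have exactly the same autocovariances up to lag $k$.

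*(vi) Conclusion.* At a lag $h>k$, the two autocovariances are $2\times2$ matrices that differ by at most $3\cdot2^{-h}$ in norm. Applying (S1) with $\gamma=1$ and summing over the agents gives

$$
\mathrm{KL}\le\frac m2\cdot2N\sum_{h>k}18\cdot4^{-h}=6mN4^{-k}\le\tfrac12N2^{-k},
$$

where we used $m\le p^2$ and $2^k\ge12p^2$.

For $c_1$ small, $e^{c_1p\eta^2}\le2^k$. The total variation is therefore at most $1/2$ for all $N\le e^{c_1p\eta^2}$, which is the last assertion of the theorem.

Finally, $\|A-(-A)\|_F=2\|A\|_F$. By the two-point bound, every estimator has $\mathbb E\|\hat A-A_{\mathrm{true}}\|_F^2\ge\frac14\|A\|_F^2$ in one of the two models. Applied to the pair network, this proves part 2. ∎
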